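\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\PO}{\mathcal{P}(\Om)}
\newcommand{\W}{\mathrm{W}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Law}{\mathsf{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\im}{\mathrm{i}}

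\title{\textbf{Minimax Rates for the Dirichlet Base Measure\\ via Vertical Slices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a hierarchical Dirichlet mixture, $N$ random measures are drawn from a
Dirichlet process with base measure $G$ and concentration $\alpha$, and each is seen
only through $n$ noisy samples. The optimal rate for recovering $G$ was left open by
Nguyen (2016), whose bounds for Gaussian noise are logarithmic. We show that, for
arbitrary $G$ on $[0,1]^d$ and $n$ polynomial in $N$, the minimax $\W_1$ risk is
$n^{-1/2}+N^{-1/\max\{2,\alpha+d\}}$ up to a factor $N^{o(1)}$. The concentration
parameter thus adds to the dimension. When the first term dominates by a power of $N$,
the exact order is $(n\log N)^{-1/2}$, and the hierarchical Dirichlet process posterior
attains it on an explicit polynomial range of $n$. The proofs replace nested optimal
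transport by \emph{vertical slices}, the integrals of test functions against the random
measures. The upper bound holds for every known noise distribution.
\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

Grouped data, such as documents in a corpus or patients in hospitals, are often modeled
by giving each group its own mixing measure and tying these measures together through a
common law. The standard construction is the hierarchical Dirichlet process (HDP) of
\citet{teh2006}. With a location kernel, its sampling model is
\begin{equation}
\label{eq:model}
\mu_1,\dots,\mu_N\stackrel{\text{iid}}{\sim}\DP(\alpha G),\qquad
\theta_{ij}\mid\mu_i\stackrel{\text{iid}}{\sim}\mu_i,\qquad
Y_{ij}=\theta_{ij}+Z_{ij},\qquad j=1,\dots,n,
\end{equation}
and only the $Y_{ij}$ are observed. The \emph{base measure} $G$ describes what the groups
share. We ask how accurately it can be estimated, jointly in the number of groups $N$ and
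the group size $n$.

\noindent\textbf{Nested transport for the base measure.}
This question was introduced by \citet{nguyen2016}. He treats $\DP(\alpha G)$ as a
meta-measure, that is, a probability measure on probability measures, and works in the
Wasserstein-over-Wasserstein (WoW) metric. His posterior contraction rates for $G$ rest
either on deconvolving a single marginal or, for $G$ with finite or geometrically sparse
support, on deconvolving each $\mu_i$. For Gaussian noise both routes give logarithmic
rates at best. The first gains nothing from a larger $n$, and both need $n^{3d}$ to be
small relative to $N$. As far as we know, neither a polynomial rate for unrestricted $G$
nor a matching lower bound in $(N,n)$ has been obtained since.

\noindent\textbf{Deconvolution and grouped mixtures.}
For $n=1$, model \eqref{eq:model} is ordinary deconvolution, where logarithmic rates are
unavoidable \citep{dedecker2013,wu2020}. For $n>1$, polynomial rates are known for
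finite mixtures of product distributions \citep{wei2022} and for admixtures with
finitely many topics \citep{anandkumar2012,do2025}. These results depend on the number of
components and do not cover a general $G$.

\textbf{We approach the problem through vertical slices.}
\citet{akbari2026} propose comparing meta-measures through the laws of the scalars
$P_f(\mu)=\int f\dd\mu$, with no transport between inner measures; a related metric is
due to \citet{catalano2024}. A slice is estimated from $n$ samples at rate $n^{-1/2}$,
however hard $\mu$ itself is to estimate. Our starting point is that this remains true
under noise when $f$ is a Fourier mode of \emph{low} frequency $u$. For a Dirichlet
process, the first $k$ moments of that slice determine the Fourier transform of $G$ at
the \emph{high} frequency $ku$. So the noise never has to be inverted at high
frequencies. We prove the following.
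\begin{enumerate}[leftmargin=15pt]
\item For every known noise law, an estimator built from slices has risk
$O(n^{-1/2}+N^{-1/\max\{2,\alpha+d\}})$, with an extra $\sqrt{\log N}$ when $\alpha+d=2$
(Theorem~\ref{thm:upper}).
\item For Gaussian noise both exponents are optimal when $n$ is polynomial in $N$
(Theorem~\ref{thm:lower}). Polynomially below the transition between the two terms, the
minimax risk has exact order $(n\log N)^{-1/2}$ (Corollary~\ref{cor:minimax}).
\item The HDP posterior contracts at this exact rate on an explicit polynomial range of
$n$, with no assumption on the true base measure (Theorem~\ref{thm:posterior}).
\end{enumerate}

Two of our ingredients are known. The link between a slice and $G$ is the Markov--Krein
identity \citep{cifarelli1990,vershik2004}, whose finite-dimensional moment versions
underlie \citet{anandkumar2012} and \citet{do2025}. Unbiased estimates of powers, and the
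rate $(n\log N)^{-1/2}$, appear in work on binomial mixtures
\citep{tian2017,vinayak2019}. The new steps are a variance bound for Markov--Krein
inversion that is uniform in $G$, and a proof that its cost cannot be avoided by any
estimator.

\section{Background and standing assumptions}
\label{sec:background}

\paragraph{Spaces.}
Let $\Om=[0,1]^d$, let $\lambda$ be Lebesgue measure on $\Om$, and equip $\PO$ with the
$1$-Wasserstein distance $\W_1$. For bounded measurable $f:\Om\to\mathbb C$, the vertical
slice of $\mu\in\PO$ is $P_f(\mu)=\int f\dd\mu$. We write
$\widetilde G(\xi)=\int e^{\im\xi\cdot\theta}\dd G(\theta)$, and $\TV$ is the total
variation distance, with values in $[0,1]$.

\begin{assumption}
\label{ass:model}
The concentration $\alpha>0$ is fixed and known. The $Z_{ij}$ are i.i.d., independent of
the other variables, and have a known law on $\R^d$ with characteristic function
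$\widetilde\varphi$.
\end{assumption}

By continuity, we can fix $u_0\in(0,1]$ with $|\widetilde\varphi(u)|\ge\frac12$ for
$|u|\le u_0$. \emph{Gaussian noise} means $Z_{ij}\sim\mathcal N(0,I_d)$. Let $\Law_G$ be
the law of all the observations in \eqref{eq:model}, and put
\[
\Risk(N,n):=\inf_{\widehat G}\ \sup_{G\in\PO}\E_G\,\W_1(\widehat G,G),
\qquad D:=\max\{2,\alpha+d\}.
\]
Positive constants $c,C$ may change from line to line. They depend on $\alpha$, $d$, the
noise law and the fixed parameters of the statement at hand, but never on $N$, $n$ or $G$.

\noindent\textbf{Dirichlet processes.}
We use two classical descriptions \citep{ferguson1973,pitman2006}.

The \emph{gamma process} with shape $\alpha G$ is $\sum_j\Gamma_j\delta_{x_j}$, where
$\Gamma_1>\Gamma_2>\cdots$ form a Poisson process of intensity
$\alpha t^{-1}e^{-t}\dd t$ and the $x_j$ are independent draws from $G$. Shapes add under
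independent sums. The total mass $S$ is $\mathrm{Gamma}(\alpha)$ and is independent of
$(\Gamma_j/S)_j$, and the normalized process has law $\DP(\alpha G)$.

In the \emph{Chinese restaurant} description, $\theta_{i1},\dots,\theta_{in}$ are
generated by drawing a partition of $\{1,\dots,n\}$, whose law depends only on $\alpha$,
and giving each block an independent value from $G$. The expected number of blocks is
$\sum_{l=0}^{n-1}\alpha/(\alpha+l)$.

\begin{lemma}[Markov--Krein identities]
\label{lem:mk}
Let $\mu\sim\DP(\alpha G)$. If $0<\inf q\le\sup q<\infty$, then
\begin{equation}
\label{eq:mk}
\E\,P_q(\mu)^{-\alpha}=e^{-\alpha\int\log q\dd G},\qquad
\E\,P_q(\mu)^{-\alpha-1}=e^{-\alpha\int\log q\dd G}\int q^{-1}\dd G .
\end{equation}
The first identity also holds, with principal branches, for $q=1-zh$ with $h$
complex-valued, $|h|\le1$ and $|z|<1$.
\end{lemma}

\begin{lemma}
\label{lem:crp}
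Let $\phi_n$ be the $\mathcal N(0,I_d/n)$ density. For Gaussian noise,
$\TV(\Law_G,\Law_{G'})\le Nn\,\TV(G*\phi_n,G'*\phi_n)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:background}.

\section{Our method: Inverting the law of a vertical slice}
\label{sec:method}

\begin{definition}
\label{def:slice}
For $|u|\le u_0$ and $\mu\sim\DP(\alpha G)$, let $h(\theta)=e^{\im u\cdot\theta}$ and
$X=P_h(\mu)$. Put $m_k=\E X^k$, $g_k=\widetilde G(ku)$ and
$\kappa_k=\alpha(\alpha+1)\cdots(\alpha+k-1)/k!$, with $\kappa_0=1$. For $|z|<1$ define
\[
A(z):=\E(1-zX)^{-\alpha}=\sum_{k\ge0}\kappa_km_kz^k,\qquad
B(z):=\sum_{k\ge1}g_kz^k .
\]
We display the dependence on $u$ only when needed.
\end{definition}

By Lemma~\ref{lem:mk}, $A(z)=\exp(-\alpha\int\log(1-zh)\dd G)$. Hence $A$ has no zeros in
the unit disc, and
\begin{equation}
\label{eq:newton}
zA'=\alpha AB,\qquad\text{that is,}\qquad
g_k=\frac k\alpha\,\kappa_km_k-\sum_{j=1}^{k-1}g_j\,\kappa_{k-j}m_{k-j}.
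\end{equation}

\subsection{Regularity of a Dirichlet slice}

The noise amplification in \eqref{eq:newton} is governed by the ratio
$(1-zX)^{-\alpha}/A(z)$ near the unit circle. Its numerator and denominator depend
strongly on $G$, but the ratio can be controlled uniformly. Let $\sigma_r$ be the uniform
probability measure on $\{|z|=r\}$.

\begin{lemma}
\label{lem:boundary}
For all $G$, $u$ and $y\in(0,1)$,
\[
\E\int\frac{|1-zX|^{-2\alpha}}{|A(z)|^2}
\Big(\frac1{|1-zX|^2}+|B(z)|^2\Big)\dd\sigma_{1-y}(z)\le C\,y^{-\alpha-1}.
\]
\end{lemma}

The proof applies \eqref{eq:mk} to a second family of slices, with test functions
$|1-zh|^2$. This step is what produces $\alpha$ in the exponent, where the bound
$|A|\ge2^{-\alpha}$ alone would give $2\alpha$.

\subsection{Computation}
\label{sec:computation}

\paragraph{Estimating moments:}
Given $\mu_i$, the variables $\zeta_{ij}=e^{\im u\cdot Y_{ij}}/\widetilde\varphi(u)$ are
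i.i.d.\ with mean $P_h(\mu_i)$, and $|\zeta_{ij}|\le2$. For $0\le k\le n$, an unbiased
estimate of $m_k$ is therefore
\begin{equation}
\label{eq:ustat}
\widehat m_k(u):=\frac1N\sum_{i=1}^N\binom nk^{-1}\sum_{j_1<\dots<j_k}
\zeta_{ij_1}\cdots\zeta_{ij_k}.
\end{equation}
Let $g_k^\circ(u)$ solve the recursion \eqref{eq:newton} with $\widehat m$ in place of
$m$. Let $\widehat g_k(u)$ be the projection of $g_k^\circ(u)$ onto the closed unit disc.

\noindent\textbf{Combining slices:}
Fix a power of two $T$ with $1\le T\le n/2$. For $|\xi|\le u_0T$, let $K=K(\xi)$ be the
least element of $\{1,2,4,\dots\}$ with $|\xi|\le u_0K$, and set
\begin{equation}
\label{eq:assemble}
\widehat g(\xi):=\frac1K\sum_{k=K}^{2K-1}\widehat g_k(\xi/k),\qquad
\norm{g}_T^2:=\int_{|\xi|\le u_0T}\frac{|g(\xi)|^2}{1+|\xi|^2}\dd\xi .
\end{equation}
Algorithm~\ref{alg:main} turns $\widehat g$ into a probability measure. Its last step is
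made measurable by taking the first admissible element of a fixed dense sequence in $\PO$.

\begin{algorithm}[t]
\caption{The sliced estimator $\widehat G_T$ of the base measure}
\label{alg:main}
\begin{algorithmic}[1]
\Require observations $(Y_{ij})$; concentration $\alpha$; function $\widetilde\varphi$; cutoff $T$
\For{each frequency $|u|\le u_0$}
\State compute $\widehat m_k(u)$ for $k<2T$ by \eqref{eq:ustat}
\State solve \eqref{eq:newton}, then project onto the unit disc to get $\widehat g_k(u)$
\EndFor
\State form $\widehat g$ by \eqref{eq:assemble}
\State \Return $\widehat G_T\in\PO$ minimizing $G\mapsto\norm{\widetilde G-\widehat g}_T$ to within $1/T$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Cost:}
The inner sums in \eqref{eq:ustat} are elementary symmetric polynomials, so one slice
takes $O(NnT)$ operations. The last step is a convex least-squares problem. We analyze
the estimator as stated, without discretizing $u$.

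\subsection{Statistical properties}
\label{sec:statistics}

We begin with the error along a single slice.

\begin{proposition}
\label{prop:slice}
For all $G$, $|u|\le u_0$ and $1\le K\le n$,
\[
\E\sum_{k=1}^K\big|\widehat g_k(u)-\widetilde G(ku)\big|^2
\le C\,\frac{K^{\alpha+1}}N\,e^{CK^2/n}.
\]
\end{proposition}

Let $\ell(t)=\log(2t)$ if $\alpha+d=2$, and $\ell(t)=1$ otherwise.

\begin{theorem}[Upper bound]
\label{thm:upper}
Under Assumption~\ref{ass:model},
\begin{equation}
\label{eq:upper}
\sup_{G\in\PO}\E_G\,\W_1(\widehat G_T,G)
\le\frac CT+C\,e^{CT^2/n}\sqrt{\frac{T^{D-2}\,\ell(T)}N}.
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*)]
\item $\Risk(N,n)\le C\big(n^{-1/2}+N^{-1/D}\sqrt{\ell(N)}\big)$ for all $N,n\ge1$.
\item For fixed $\varepsilon>0$, $\Risk(N,n)\le C(n\log N)^{-1/2}$ whenever $N\ge2$,
$n\ge\log N$ and $n^{D/2}\le N^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

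\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix $a,\varepsilon>0$, and let $N\ge2$ and $n\le N^a$.
\begin{enumerate}[label=(\roman*)]
\item For every noise law, $\Risk(N,n)\ge cN^{-1/2}$.
\item If the noise has a $C^\infty$ density all of whose derivatives are integrable, then
$\Risk(N,n)\ge cN^{-1/(\alpha+d)-\varepsilon}$.
\item For Gaussian noise and $n\ge\log N$, $\Risk(N,n)\ge c(n\log N)^{-1/2}$.
\end{enumerate}
\end{theorem}

Combining the two theorems gives our main result.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
For Gaussian noise and every $a>0$,
\[
\lim_{N\to\infty}\frac{-\log\Risk(N,\lfloor N^a\rfloor)}{\log N}
=\min\Big\{\frac a2,\ \frac12,\ \frac1{\alpha+d}\Big\}.
\]
Moreover, $\Risk(N,n)\asymp(n\log N)^{-1/2}$ throughout the range of
Theorem~\ref{thm:upper}(ii).
\end{corollary}

\begin{remark}[Interpretation]
Informally, a single atom carries all but a fraction $\delta$ of $\mu_i$ with probability
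about $\delta^\alpha$. Only such groups reveal a draw from $G$ to precision $\delta$, and
about $\delta^{-d}$ draws are needed. This suggests $N\delta^\alpha\approx\delta^{-d}$.
The proof of Theorem~\ref{thm:lower}(ii) again uses slices: on a slightly shrunken
domain, finitely many polynomial slices of $\mu_i$ nearly determine the law of the
$i$th group.
\end{remark}

\subsection{Posterior contraction for the HDP}

The HDP places the prior $\Pi=\DP(\alpha_0H)$ on $G$. We fix $\alpha_0>0$ and $H\in\PO$
with $H\ge c\lambda$.

\begin{theorem}
\label{thm:posterior}
Assume Gaussian noise. Let $N\to\infty$, with $n=n(N)$ such that
$b:=\lceil n^{d/2}\log^{d+2}N\rceil\le N$. Then
\[
\sup_{G_0\in\PO}\E_{G_0}\,
\Pi\Big(\W_1(G,G_0)>40\,\Risk(\lfloor N/b\rfloor,n)\ \Big|\ (Y_{ij})\Big)\longrightarrow0 .
\]
In particular, if $n\ge\log N$ and $n^{(D+d)/2}\le N^{1-\varepsilon}$ for a fixed
$\varepsilon>0$, the posterior contracts at the minimax rate $(n\log N)^{-1/2}$.
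\end{theorem}

For $\alpha<4d$ we have $(D+d)/2<3d$, so the last statement covers all $n\ge\log N$ with
$n^{3d}\le N$. Appendix~\ref{app:upper} proves the upper bounds,
Appendix~\ref{app:lower} the lower bounds, and Appendix~\ref{app:posterior}
Theorem~\ref{thm:posterior}.

\section{Conclusion and Future work}

Vertical slices determine the minimax exponent for the base measure of a hierarchical
Dirichlet mixture of Gaussians, for every dimension, concentration and polynomial group
size. The rate is polynomial with no sparsity assumption, and its exponent stops
improving once $n$ reaches $N^{2/D}$.

Some questions remain. The lower bound with exponent $1/(\alpha+d)$ is sharp only up to
$N^{o(1)}$ and does not cover super-polynomial $n$. We have not shown that the posterior
is optimal beyond the range in Theorem~\ref{thm:posterior}. For noise of finite
smoothness, direct deconvolution competes with slicing, and we do not claim that
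Theorem~\ref{thm:upper} is optimal there. Unknown $\alpha$ is also not treated.

\appendix

\section{Background}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:mk}]
We follow the gamma process argument of \citet{vershik2004}. For bounded $f\ge0$, the
independence of $S$ and $\mu$ and the Laplace functional of a Poisson process give
\[
\E(1+P_f(\mu))^{-\alpha}=\E\,e^{-SP_f(\mu)}=e^{-\alpha\int\log(1+f)\dd G}.
\]
This is the first identity for $q\ge1$, and both sides are homogeneous of degree
$-\alpha$ in $q$. For the second, replace $q$ by $q+t$ and differentiate at $t=0$.

For the complex case, take $q=1-s\operatorname{Re}h-t\operatorname{Im}h$ with $s,t$ small
and real, and continue analytically to $(s,t)=(z,\im z)$ for small $z$. Both sides are
then holomorphic in $|z|<1$, so they agree there.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crp}]
Condition on the partitions in all groups, whose law does not depend on $G$. There are at
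most $Nn$ blocks, and they are independent. A block of size $k\le n$ has law
$\int\mathcal N(\theta,I_d)^{\otimes k}\dd G(\theta)$. It can be generated from one draw
of $G*\phi_n$ without knowing $G$: add $\mathcal N(0,(k^{-1}-n^{-1})I_d)$ noise to get the
block mean, and then add independent Gaussian residuals. Total variation contracts under
Markov kernels and is subadditive over products.
\end{proof}

We also use the following bound on directional derivatives, which follows from the $L^2$
norm of the Hermite polynomials:
\begin{equation}
\label{eq:hermite}
\norm{\partial_v^J\phi_n}_{1}\le\big(|v|\sqrt n\big)^J\sqrt{J!},\qquad v\in\R^d .
\end{equation}

\section{Proofs of the upper bounds in Section~\ref{sec:method}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Write $r=1-y$ and $\sigma=\sigma_r$. For $|z|=r$ let $q_z=|1-zh|^2\ge y^2$. Since $|h|=1$,
\begin{equation}
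\label{eq:q}
P_{q_z}(\mu)=1+r^2-2\operatorname{Re}(zX)\le2|1-zX|,\qquad
|A(z)|^{-2}=e^{\alpha\int\log q_z\dd G}.
\end{equation}
Also $y\le|1-zX|\le2$.

\emph{Step 1 (the term with $B$).} By \eqref{eq:q} and \eqref{eq:mk},
\[
\E|1-zX|^{-2\alpha}\le y^{-\alpha}\,2^\alpha\,\E P_{q_z}(\mu)^{-\alpha}
=2^\alpha y^{-\alpha}|A(z)|^2 .
\]
Since $\int|B|^2\dd\sigma\le\sum_{k\ge1}r^{2k}\le1/y$, this term is at most
$2^\alpha y^{-\alpha-1}$.

\emph{Step 2 (a weighted small-ball bound).} We claim that for $0<s\le2$,
\begin{equation}
\label{eq:smallball}
\E\int\mathbf 1\{|1-zX|\le s\}\,|A(z)|^{-2}\dd\sigma(z)\le Cs^{\alpha+1}.
\end{equation}
For $t\in[0,1]$ and $|\vartheta|\le\pi$ we have
$|1-te^{\im\vartheta}|\ge|\vartheta|/\pi$. Hence, for every value of $X$ and every
$\theta\in\Om$,
\begin{equation}
\label{eq:arcs}
\sigma\{z:|1-zX|\le s\}\le s,\qquad
\int\frac{\dd\sigma(z')}{q_{z'}(\theta)+s}\le\frac\pi{2\sqrt s}.
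\end{equation}
Define the random function
\[
V(z'):=e^{\alpha\int\log(q_{z'}+s)\dd G}\Big(\frac{7s}{P_{q_{z'}+s}(\mu)}\Big)^{\alpha+1}.
\]
The second identity in \eqref{eq:mk} and the second bound in \eqref{eq:arcs} give
$\E\int V\dd\sigma\le(7s)^{\alpha+1}\pi/(2\sqrt s)$.

Suppose $|1-zX|\le s$, and let $z'=ze^{\im\vartheta}$ with $|\vartheta|\le\sqrt s$. Then
$q_z\le2(q_{z'}+s)$ and $q_{z'}\le2q_z+2s$. By \eqref{eq:q}, the latter gives
$P_{q_{z'}+s}(\mu)\le7s$, and the former then gives $|A(z)|^{-2}\le2^\alpha V(z')$. These
points $z'$ form an arc of measure $\sqrt s/\pi$. Therefore
\[
|A(z)|^{-2}\le\frac{2^\alpha\pi}{\sqrt s}\int V\dd\sigma
\qquad\text{whenever }|1-zX|\le s .
\]
The right side does not depend on $z$. Integrating over these $z$ contributes a factor at
most $s$, by \eqref{eq:arcs}. Taking expectations proves \eqref{eq:smallball}.

\emph{Step 3 (the remaining term).} Split according to $s/2<|1-zX|\le s$, where $s$ ranges
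over the numbers $2,1,\frac12,\dots$ that are at least $y$. By \eqref{eq:smallball},
\[
\E\int\frac{|1-zX|^{-2\alpha-2}}{|A(z)|^2}\dd\sigma
\le C\sum_s(s/2)^{-2\alpha-2}s^{\alpha+1}\le Cy^{-\alpha-1}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
For a power series $F$, write $[F]_k$ for its $k$th coefficient and
$|F|_K^2=\sum_{k=1}^Kk^2|[F]_k|^2$. The symbol $\equiv$ means equality modulo $z^{K+1}$.

\emph{Step 1 (one group).} Drop the index $i$. Let $M_k$ be the U-statistic of one group
in \eqref{eq:ustat}, and let $R(z)=A(z)^{-1}\sum_{k=0}^n\kappa_kM_kz^k$. We show that
\begin{equation}
\label{eq:onegroup}
\E|R|_K^2\le CK^{\alpha+1}e^{CK^2/n}.
\end{equation}
Writing $\zeta_j=X+(\zeta_j-X)$ gives the Hoeffding decomposition
\[
M_k=\sum_{j=0}^k\binom kjX^{k-j}U_j,\qquad
U_j=\binom nj^{-1}\sum_{l_1<\dots<l_j}(\zeta_{l_1}-X)\cdots(\zeta_{l_j}-X).
\]
Given $\mu$, the $U_j$ are orthogonal, and
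$\E[|U_j|^2\mid\mu]\le4^j/\binom nj\le(4j/n)^j$, with $0^0=1$. Since
$\sum_k\kappa_k\binom kjt^{k-j}=\kappa_j(1-t)^{-\alpha-j}$,
\[
R\equiv\sum_{j=0}^K\kappa_jU_jF_j,\qquad F_j(z):=\frac{z^j(1-zX)^{-\alpha-j}}{A(z)} .
\]
Each $F_j$ is a function of $\mu$, so
\begin{equation}
\label{eq:orth}
\E|R|_K^2\le\sum_{j=0}^K\kappa_j^2\,(4j/n)^j\,\E|F_j|_K^2 .
\end{equation}
By \eqref{eq:newton}, $zF_j'=F_j\big(\frac{j+\alpha zX}{1-zX}-\alpha B\big)$. On
$|z|=1-y$ this gives
\[
|zF_j'|\le(j+\alpha)\,y^{-j}\,\frac{|1-zX|^{-\alpha}}{|A|}\Big(\frac1{|1-zX|}+|B|\Big).
\]
Parseval's identity and Lemma~\ref{lem:boundary} yield
$\E|F_j|_K^2\le C(1-y)^{-2K}(j+\alpha)^2y^{-2j-\alpha-1}$.

Choose $y=(j+1)/(K+j+1)$. Then $(1-y)^{-2K}\le e^{2j+2}$ and $y^{-1}\le3K/(j+1)$. We also
have $\kappa_j(j+\alpha)\le C2^j$ and $j^j/(j+1)^{2j}\le1/j!$. So the $j$th term of
\eqref{eq:orth} is at most $CK^{\alpha+1}(CK^2/n)^j/j!$, and summing proves
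\eqref{eq:onegroup}.

\emph{Step 2 (averaging).} Let $\widehat A=\sum_{k=0}^n\kappa_k\widehat m_kz^k$. Define the
polynomial $E=\sum_{k=1}^KE_kz^k$ by $\widehat A/A\equiv1+E$. By unbiasedness, $E_k$ is an
average of $N$ independent copies of the centered variable $[R]_k$. Put
$v=e^{CK^2/n}/N$. Applying \eqref{eq:onegroup} with $K'$ in place of $K$ gives
$\E|E|_{K'}^2\le C(K')^{\alpha+1}v$ for all $K'\le K$.

By Cauchy--Schwarz, the sum of $|E_k|$ over $2^l\le k<2^{l+1}$, $k\le K$, has second
moment at most $C2^{l\alpha}v$. Since $\alpha>0$, Minkowski's inequality gives
\begin{equation}
\label{eq:sup}
\E\Big(\sum_{k=1}^K|E_k|\Big)^2\le CK^\alpha v .
\end{equation}

\emph{Step 3 (inversion).} The recursion defining $g_k^\circ$ says that
$\alpha\sum_kg_k^\circ z^k\equiv z\widehat A'/\widehat A$. Hence
\[
\alpha\sum_k(g_k^\circ-g_k)z^k\equiv\frac{zE'}{1+E}.
\]
If $\sum_k|E_k|\le\frac12$, then $|1+E|\ge\frac12$ on the closed unit disc. Parseval's
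identity then gives $\sum_{k\le K}|g_k^\circ-g_k|^2\le4\alpha^{-2}|E|_K^2$, and projection
onto the disc does not increase the error. Otherwise we use
$\sum_{k\le K}|\widehat g_k-g_k|^2\le4K$. By \eqref{eq:sup}, this second case has
probability at most $CK^\alpha v$. Each case contributes at most $CK^{\alpha+1}v$ to the
expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Smoothing.} For $G,G'\in\PO$ we have the standard inequality
\begin{equation}
\label{eq:smoothing}
\W_1(G,G')\le C/T+C\norm{\widetilde G-\widetilde{G'}}_T .
\end{equation}
Indeed, let $f$ be $1$-Lipschitz on $\Om$ with $f(0)=0$. Extend it to $\R^d$ and multiply
by a fixed cutoff, so that its Lipschitz constant and $H^1$ norm are at most $C$. Obtain
$f_T$ by multiplying its Fourier transform by $\chi(\xi/(u_0T))$, where $\chi$ is smooth,
even, supported in the unit ball, and $\chi(0)=1$. Then $\norm{f-f_T}_\infty\le C/T$.
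Fourier inversion and Cauchy--Schwarz give
$|\int f_T\dd(G-G')|\le C\norm{\widetilde G-\widetilde{G'}}_T$. Kantorovich duality proves
\eqref{eq:smoothing}. By the definition of $\widehat G_T$, it follows that
$\W_1(\widehat G_T,G)\le C/T+C\norm{\widehat g-\widetilde G}_T$.

\emph{Variance.} On the shell $\{K(\xi)=K\}$ we have $1+|\xi|^2\ge cK^2$. Use Jensen's
inequality, substitute $\xi=ku$, and apply Proposition~\ref{prop:slice} with $2K\le n$.
The shell then contributes to $\E\norm{\widehat g-\widetilde G}_T^2$ at most
\[
\frac C{K^3}\sum_{k=K}^{2K-1}k^d\int_{|u|\le u_0}
\E\big|\widehat g_k(u)-\widetilde G(ku)\big|^2\dd u
\le C\,\frac{K^{\alpha+d-2}}N\,e^{CT^2/n}.
\]
The sum of $K^{\alpha+d-2}$ over dyadic $K\le T$ is at most $CT^{D-2}\ell(T)$. This proves
\eqref{eq:upper}.

\emph{Choice of $T$.} We round the values below down to a power of two. If a value is
smaller than $1$, the corresponding claim follows from $\Risk\le\sqrt d$. For (i), take
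$T=\min\{\sqrt n/2,N^{1/D}\}$. For (ii), take $T=c_0\sqrt{n\log N}$ with
$c_0\le\frac12$, so that $T\le n/2$. For small enough $c_0$, the square of the ratio of the
second term of \eqref{eq:upper} to the first is
\[
e^{2CT^2/n}\,T^D\ell(T)/N\le CN^{-\varepsilon/2}(\log N)^{D/2+1},
\]
which is bounded.
\end{proof}

\section{Proofs of the lower bounds}
\label{app:lower}

We use two standard reductions \citep[Ch.~2]{tsybakov2009}. First, if
$\TV(\Law_G,\Law_{G'})\le\frac12$, then $\Risk\ge\W_1(G,G')/8$. Second, Assouad's lemma:
suppose laws are indexed by $\omega\in\{\pm1\}^m$, and any two whose indices differ in one
coordinate are within $\frac12$ in total variation. Then every estimator of $\omega$ has
worst-case expected Hamming error at least $m/4$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $G_t=(\frac12+t)\delta_0+(\frac12-t)\delta_{e_1}$ for $0\le t\le\frac14$, so that
$\W_1(G_t,G_0)=t$. Each $\mu_i$ is determined by a
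$\mathrm{Beta}(\alpha(\frac12+t),\alpha(\frac12-t))$ variable. These laws form a regular
exponential family, so their Kullback--Leibler divergence from the law at $t=0$ is at most
$Ct^2$. Data processing and Pinsker's inequality give
$\TV(\Law_{G_t},\Law_{G_0})\le\frac12$ for $t=cN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
By (i) we may assume that $N$ is large. Fix $\eta\in(0,\frac12)$ and let
$K=\lceil(a+2)/\eta\rceil$. Let $\psi(x)=(x^\beta)_{1\le|\beta|\le K}\in\R^p$ be the vector
of nonconstant monomials of degree at most $K$. Set
\[
J=\lceil(p+\alpha)/\eta\rceil,\qquad L=K(J+p+1),\qquad \alpha_\eta=\alpha(1-\eta)^4 .
\]
These numbers do not depend on $N$. For an integer $M$ chosen in Step~5, put
\[
\delta=1/M,\qquad\tau=\delta^{1-\eta},\qquad w=N^{-\eta}.
\]

\emph{Step 1 (the family).} Divide $\Om$ into $M^d$ cubes $I$ of side $\delta$. Let
$\chi_I$ vanish outside $I$. On $I$, let it be the Legendre polynomial of degree $J$ in the
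first coordinate, rescaled to that side of $I$. Then $|\chi_I|\le1$, and $\chi_I$ is
orthogonal to all polynomials of degree less than $J$. For $\omega\in\{\pm1\}^{M^d}$ let
\[
\nu_\omega=\Big(1+\sum_I\omega_I\chi_I\Big)\lambda,\qquad
G_\omega=(x\mapsto wx)_\#\big((1-\eta)\lambda+\eta\nu_\omega\big).
\]
The function
$\sum_{I:\,\omega_I\ne\omega_I'}\omega_I\chi_I(x)\operatorname{dist}(x,\partial I)$ is
$C$-Lipschitz. Integrating it against $\nu_\omega-\nu_{\omega'}$ gives
\begin{equation}
\label{eq:sep}
\W_1(G_\omega,G_{\omega'})\ge c\,w\,\delta^{d+1}\,\#\{I:\omega_I\ne\omega_I'\}.
\end{equation}
In Steps 2--4, $\omega$ and $\omega'$ differ only at one cube $I$, and we compare the laws
of a single group.

\emph{Step 2 (the weights).} Work in the coordinate $x=\theta/w$. Splitting the gamma
process into independent parts with shapes $\alpha(1-\eta)\lambda$ and
$\alpha\eta\nu_\omega$ gives
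\[
\mu=\sum_j\pi_j\delta_{x_j}+\sum_j\pi_j'\delta_{x_j'},\qquad
\pi_j=\frac{\Gamma_j}S,\qquad\pi_j'=\frac{S'W_j}S\le W_j .
\]
Here $\Gamma_j$ are the ordered jumps of the first part, $S'$ and $W_j$ are the total mass
and normalized jumps of the second, and $S=S'+\sum_j\Gamma_j$. The locations
$x_j\sim\lambda$ and $x_j'\sim\nu_\omega$ are independent of each other and of the weights.
The law of the weights does not depend on $\omega$.

Let $\mathcal E=\{\Gamma_L\ge\tau^{1-\eta},\ S\le\tau^{-\eta}\}$. This event is independent
of $(W_j)$, and on it $\pi_1,\dots,\pi_L\ge\tau$. The number of
$\Gamma_j\ge\tau^{1-\eta}$ is a Poisson variable $\mathsf n$ with mean
\[
\Lambda=\alpha(1-\eta)\int_{\tau^{1-\eta}}^\infty\frac{e^{-t}}t\dd t
\ge\alpha(1-\eta)^2\log(1/\tau)-\alpha .
\]
Therefore
\[
\Pr(\mathsf n<L)\le\eta^{-L}\,\E\eta^{\mathsf n}=\eta^{-L}e^{-(1-\eta)\Lambda}
\le C\delta^{\alpha_\eta}.
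\]
Also $\Pr(S>\tau^{-\eta})\le\tau^\alpha\,\E S^{\alpha/\eta}$. Hence
$\Pr(\mathcal E^c)\le C\delta^{\alpha_\eta}$.

Let $\Delta$ be the total variation distance between the laws of one group under $\omega$
and $\omega'$, given $(\Gamma_j)$, $S'$ and $(W_j)$. Then
$\TV(\Law_{G_\omega},\Law_{G_{\omega'}})\le N\,\E\Delta$.

\emph{Step 3 (outside $\mathcal E$).} Since $\TV(\nu_\omega,\nu_{\omega'})\le\delta^d$, we
can couple the two versions of each $x_j'$ so that they differ with probability at most
$\delta^d$. Use the same $x_j$, the same atom indices for the $n$ samples, and the same
noise. The observations then differ only if a mismatched atom is sampled, so
\[
\Delta\le\delta^d\sum_j\big(1-(1-W_j)^n\big).
\]
The expectation of the sum is the expected number of blocks at concentration
$\alpha\eta$, which is at most $C\log N$. By independence,
\begin{equation}
\label{eq:bad}
\E[\Delta\mathbf 1_{\mathcal E^c}]\le C\delta^{d+\alpha_\eta}\log N .
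\end{equation}

\emph{Step 4 (on $\mathcal E$).} Fix weights in $\mathcal E$. We first compare the two laws
of the vector of slices $P_\psi(\mu)$. The van der Corput estimate for polynomial phases
\citep[Sec.~7]{carbery1999} states that
\[
\Big|\int_{[0,1]^d}e^{\im\xi\cdot\psi(x)}\dd x\Big|\le C_{d,K}\,(1+|\xi|)^{-1/K},
\qquad\xi\in\R^p .
\]
So the characteristic function of $\sum_{j\le L}\pi_j\psi(x_j)$ is bounded by
$C(1+\tau|\xi|)^{-(J+p+1)}$. By Fourier inversion, this vector has a $C^J$ density $\rho$
whose derivatives of order at most $J$ are bounded by $C\tau^{-J-p}$. The density is
supported in $[0,1]^p$.

The summands of $P_\psi(\mu)$ are independent. Hence switching the law of a single $x_j'$
from $\nu_\omega$ to $\nu_{\omega'}$ changes the law of $P_\psi(\mu)$, in total variation,
by at most
\[
\int_{[0,2]^p}\Big|\int_I\rho\big(v-\pi_j'\psi(x)\big)\chi_I(x)\dd x\Big|\dd v
\le C\pi_j'\,\delta^{d+J}\tau^{-J-p}.
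\]
For the inequality, expand $x\mapsto\rho(v-\pi_j'\psi(x))$ at a corner of $I$. Its Taylor
polynomial of degree $J-1$ is orthogonal to $\chi_I$, and its derivatives of order $J$ are
bounded by $C\pi_j'\tau^{-J-p}$.

Switch the laws for $j=1,2,\dots$ in turn. After $m$ switches, the remaining distance is at
most $C\norm{\nabla\rho}_1\sum_{j>m}\pi_j'$, which tends to zero. Since $\sum_j\pi_j'\le1$,
the two laws of $P_\psi(\mu)$ are within $C\delta^{d+\eta J-p}\le C\delta^{d+\alpha}$.

We can therefore couple the two random measures so that their moments up to degree $K$
agree, except with probability $C\delta^{d+\alpha}$. When the moments agree, expand the
noise density $\varphi(\cdot-wx)$ in $x$ to degree $K$. The polynomial parts cancel and the
remainder has $L^1$ norm at most $Cw^{K+1}$. So the laws of the $n$ observations are within
$Cnw^{K+1}\le CN^{-2}$. Thus
\begin{equation}
\label{eq:good}
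\Delta\le C\delta^{d+\alpha}+CN^{-2}\qquad\text{on }\mathcal E .
\end{equation}

\emph{Step 5 (conclusion).} Take $M=\lceil(N\log^2N)^{1/(d+\alpha_\eta)}\rceil$. By
\eqref{eq:bad} and \eqref{eq:good}, $N\,\E\Delta\le\frac12$ for large $N$. Given an
estimator $\widehat G$, let $G_{\widehat\omega}$ be a nearest member of the family, so that
$\W_1(G_{\widehat\omega},G_\omega)\le2\W_1(\widehat G,G_\omega)$. Assouad's lemma and
\eqref{eq:sep} give
\[
\Risk(N,n)\ge c\,w\,\delta\ge cN^{-\eta}(N\log^2N)^{-1/(d+\alpha_\eta)} .
\]
Choosing $\eta$ small in terms of $\varepsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $J=\lceil\log_2(2Nn)\rceil$ and $s=\min\{(nJ)^{-1/2},J^{-1}\}$. Since
$J\le C\log N\le Cn$, we have $s\ge c(n\log N)^{-1/2}$. Let $G$ put mass
$2^{1-J}\binom Jj$ at $jse_1$ for even $j\in\{0,\dots,J\}$, and let $G'$ do the same for odd
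$j$. Both belong to $\PO$, and $\W_1(G,G')\ge s$.

The function $(G-G')*\phi_n$ is $2^{1-J}$ times a $J$th finite difference of $\phi_n$ with
step $se_1$. By \eqref{eq:hermite},
\[
\TV(G*\phi_n,G'*\phi_n)\le2^{-J}(s\sqrt n)^J\sqrt{J!}\le2^{-J}.
\]
Lemma~\ref{lem:crp} gives $\TV(\Law_G,\Law_{G'})\le\frac12$, and the two-point bound
applies.
\end{proof}

\section{Posterior contraction}
\label{app:posterior}

The argument combines a testing inequality of Le Cam with the moment-matching bound on
prior mass for Dirichlet mixtures; see \citet{ghosal2017} for both techniques. We include
the details because the bandwidth $n^{-1/2}$ varies with $N$.

\begin{proof}[Proof of Theorem~\ref{thm:posterior}]
All estimates below are uniform in $G_0$, and $N$ is large. The condition $b\le N$ implies
$n\le N^2$.

\emph{Step 1 (discretizing $G_0$).} Divide $\Om$ into $\lceil\sqrt n\rceil^d$ equal cubes
and let $J=\lceil\log N\rceil$. By Carath\'eodory's theorem, we can replace $G_0$ on each
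cube by at most $J^d+1$ atoms in its closure, keeping all moments of degree less than $J$.
Call the resulting measure $G^*$. Taylor expansion on each cube and \eqref{eq:hermite} give
\[
\TV(G_0*\phi_n,G^**\phi_n)\le d^{J/2}/\sqrt{J!}\le N^{-4}.
\]

\emph{Step 2 (prior mass).} Now divide $\Om$ into cubes of side $N^{-5}$. Let
$I_1,\dots,I_m$ be those charged by $G^*$, and let $I_0$ be the union of the others. Then
$m\le Cn^{d/2}\log^dN\le CN$. Define
\[
\mathcal B=\Big\{G:\ \sum_{l=0}^m|G(I_l)-G^*(I_l)|\le N^{-4}\Big\}.
\]
Every $G\in\mathcal B$ has a coupling with $G^*$ that moves all but mass $N^{-4}$ by at most
$\sqrt d\,N^{-5}$. By \eqref{eq:hermite} with $J=1$ and Step~1,
$\TV(G*\phi_n,G_0*\phi_n)\le CN^{-4}$. Lemma~\ref{lem:crp} then gives
\begin{equation}
\label{eq:close}
\TV(\Law_G,\Law_{G_0})\le C/N\qquad\text{for all }G\in\mathcal B .
\end{equation}

Under $\Pi$ we can write $G(I_l)=V_l/\sum_kV_k$, where the $V_l$ are independent gamma
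variables with shapes $\alpha_0H(I_l)\in[cN^{-5d},\alpha_0]$. Put $t=N^{-4}/(2m+2)$. If
$V_l-G^*(I_l)\in[t/2,t]$ for every $l$, then $G\in\mathcal B$. On $[t/2,2]$ each gamma
density is at least $cN^{-5d}t^{\alpha_0}$, so each of these $m+1$ events has probability at
least $N^{-C}$. Hence
\begin{equation}
\label{eq:mass}
\Pi(\mathcal B)\ge\exp\big(-Cn^{d/2}\log^{d+1}N\big)\ge e^{-b/8}.
\end{equation}

\emph{Step 3 (a test).} Let $r=\Risk(\lfloor N/b\rfloor,n)>0$ and
$\mathcal U=\{G:\W_1(G,G_0)>40r\}$. Form $b$ disjoint batches of $\lfloor N/b\rfloor$ groups,
and apply to each an estimator with maximal risk at most $2r$. Each estimate lies within
$20r$ of the true base measure with probability at least $0.9$.

Let $\Psi=1$ if at least half of the estimates are farther than $20r$ from $G_0$, and
$\Psi=0$ otherwise. By Hoeffding's inequality, $\E_{G_0}\Psi\le e^{-b/4}$ and
$\E_G(1-\Psi)\le e^{-b/4}$ for all $G\in\mathcal U$.

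\emph{Step 4 (conclusion).} Let $F=(1-\Psi)\,\Pi(\mathcal U\mid(Y_{ij}))\in[0,1]$. By
\eqref{eq:close} and then Bayes' formula,
\[
\E_{G_0}F\le\frac CN+\frac1{\Pi(\mathcal B)}\int\E_GF\dd\Pi(G)
=\frac CN+\frac1{\Pi(\mathcal B)}\int_{\mathcal U}\E_G(1-\Psi)\dd\Pi(G).
\]
Together with \eqref{eq:mass} and Step~3, this gives
\[
\E_{G_0}\Pi(\mathcal U\mid(Y_{ij}))\le e^{-b/4}+C/N+e^{-b/8}\longrightarrow0 .
\]

For the last assertion, suppose $n\ge\log N$ and $n^{(D+d)/2}\le N^{1-\varepsilon}$. For
large $N$, the number $N_0=\lfloor N/b\rfloor$ satisfies
$n^{D/2}N^{\varepsilon/2}\le N_0\le N$. Thus $n^{D/2}\le N_0^{1-\varepsilon/2}$,
$n\ge\log N_0$ and $\log N_0\asymp\log N$. Theorem~\ref{thm:upper}(ii) gives
$r\le C(n\log N)^{-1/2}$.
\end{proof}

\end{document}
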